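# A short proof of local convergence for a derivative-free Chebyshev-type method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Argyros and George on the local convergence of a three-step derivative-free method in a Banach space. Under their continuity conditions on divided differences, we obtain their radius, error bounds and uniqueness statement. The printed statement needs two corrections, both used tacitly in its original proof. The continuity conditions must cover the auxiliary point of the method, and the operator inverted in the last substep must match its majorant. Examples show that the statement fails if either correction is omitted. We also show that one of the continuity conditions is redundant.

## 1. Introduction

Let $X$ be a Banach space and let $F:\Omega\subseteq X\to X$ be Fréchet differentiable. We consider the approximation of a solution $x^*$ of

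$$F(x)=0 \tag{1}$$

by the method

$$y_n=x_n-A_n^{-1}F(x_n),\qquad z_n=y_n-B_nF(y_n),\qquad x_{n+1}=z_n-C_nF(z_n), \tag{2}$$

where $\gamma\in\mathbb R$, $w_n=x_n+\gamma F(x_n)$ and

$$
\begin{aligned}
A_n&=[w_n,x_n;F],\\
B_n&=\big(3I-A_n^{-1}([y_n,x_n;F]+[y_n,w_n;F])\big)A_n^{-1},\\
C_n&=[z_n,y_n;F]^{-1}\big(A_n+[y_n,x_n;F]-[z_n,x_n;F]\big)A_n^{-1}.
\end{aligned}
$$

The formula for $w_n$ requires $F$ to take its values in $X$. To our knowledge, this seventh order scheme is due to Sharma and Arora [5].

A local analysis describes a ball about $x^*$ from which the iteration converges. Argyros and George [1, Theorem 2.2] gave such a ball for (2), using only conditions on first order divided differences. They treat a related fifth order method in [2]. The idea of analysing three-step schemes in a uniform way appears in [3, 4]. We use no result from these papers.

The only proof of the theorem known to us is the one in [1]. It estimates $B_n$ and $C_n$ by two different decompositions, and then runs a separate error estimate for each. We keep its treatment of the first substep and its use of the Banach perturbation lemma. The simplification is that both remaining substeps have the form

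$$u\longmapsto u-M^{-1}(I+EA_n^{-1})F(u),$$

and both operators $E$ contain the same term $[y_n,x_n;F]$, up to sign. One bound on that term and one error inequality therefore serve for both. Each of the three conditions comparing two divided differences is then used exactly once. A short supplementary argument removes one of them altogether (Proposition 2.3).

Section 2 contains the theorem, its proof and a comparison with the printed statement. Section 3 contains the examples showing that the corrections are needed.

## 2. Local convergence

We write $U(x,\rho)$ and $\bar U(x,\rho)$ for the open and closed balls, and $L(X)$ for the bounded linear operators on $X$.

**Definition 2.1.** A divided difference of $F$ is a map $[\cdot,\cdot;F]:\Omega\times\Omega\to L(X)$ such that $[x,y;F](x-y)=F(x)-F(y)$. It need not be symmetric. A function of two real variables is called nondecreasing if it is nondecreasing in each variable.

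Let $\delta\ge0$. Let $\omega_0,\omega_1,\omega_3$ (of two variables) and $\omega_2,v_0,v$ (of one variable) be nonnegative, continuous and nondecreasing. The function $\omega_0$ is defined on $[0,\infty)^2$, with $\omega_0(0,0)=0$. The others are assumed to be defined wherever they are evaluated below. Put

$$r_0=\sup\{t\ge0:\omega_0(\delta t,t)<1\}.$$

Following [1], define these functions of $t\in[0,r_0)$, where for instance $g_1t$ means $g_1(t)\,t$:

$$
\begin{aligned}
a&=\omega_0(\delta t,t), & g_1&=\frac{\omega_1(|\gamma|v_0(t)t,\,t)}{1-a},\\
b&=\omega_2((\delta+g_1)t), & c&=\omega_3((\delta+g_1)t,\,|\gamma|v_0(t)t),\\
\beta&=\frac{1+a+b+c\,v(g_1t)}{(1-a)^2},\qquad & g_2&=(1+\beta\,v(g_1t))\,g_1.
\end{aligned}
$$

Put $p=\omega_0(g_2t,g_1t)$ and, where $p<1$,

$$\varphi=\frac{1+\omega_2((\delta+g_2)t)+\omega_0(g_2t,t)}{(1-p)(1-a)},\qquad g_3=(1+\varphi\,v(g_2t))\,g_2 .$$

All these functions are nondecreasing, and $g_1\le g_2\le g_3$. Suppose that $r\in(0,r_0]$ satisfies

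$$p(t)<1\quad\text{and}\quad g_3(t)<1\qquad(0\le t<r). \tag{3}$$

The radius of [1] has this property; see Remark 2.4(a).

**Theorem 2.2.** *Suppose that $F(x^*)=0$, that $\Gamma=F'(x^*)^{-1}\in L(X)$ exists, that (3) holds, and that $U(x^*,\max\{r,\delta r\})\subseteq\Omega$. Put $\Omega_0=\Omega\cap U(x^*,r_0)$. Assume that for $x,y\in\Omega$,*

$$\|\Gamma([x,y;F]-F'(x^*))\|\le\omega_0(\|x-x^*\|,\|y-x^*\|), \tag{4}$$

*and that for $x\in\Omega_0$,*

$$
\begin{gathered}
\|I+\gamma[x,x^*;F]\|\le\delta,\qquad \|[x,x^*;F]\|\le v_0(\|x-x^*\|),\\
\|\Gamma[x,x^*;F]\|\le v(\|x-x^*\|).
\end{gathered}\tag{5}
$$

*Assume further that*

$$\|\Gamma([x,y;F]-[y,x^*;F])\|\le\omega_1(\|x-y\|,\|y-x^*\|), \tag{6}$$

$$\|\Gamma([x,y;F]-[z,y;F])\|\le\omega_2(\|x-z\|), \tag{7}$$

$$\|\Gamma([x,y;F]-[z,x;F])\|\le\omega_3(\|x-z\|,\|y-x\|) \tag{8}$$

*for $x,y,z\in\Omega_0$, and also for $x=y+\gamma F(y)$ with $y,z\in U(x^*,r)$.*

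*Then for every $x_0\in U(x^*,r)$ the iterates (2) are well defined, stay in $U(x^*,r)$ and converge to $x^*$. With $t_n=\|x_n-x^*\|$,*

$$\|y_n-x^*\|\le g_1(t_n)t_n,\qquad \|z_n-x^*\|\le g_2(t_n)t_n,\qquad t_{n+1}\le g_3(t_n)t_n, \tag{9}$$

*and each right-hand side is at most $t_n<r$.*

*If $R_1\ge r$ satisfies $\omega_0(R_1,0)<1$ or $\omega_0(0,R_1)<1$, then (1) has no other solution in $\Omega\cap\bar U(x^*,R_1)$.*

**Proof.** Translate so that $x^*=0$, and write $[x,y]=\Gamma[x,y;F]$. Then $\Gamma F(u)=[u,0]u$, and (4) reads $\|[x,y]-I\|\le\omega_0(\|x\|,\|y\|)$. In particular $[0,0]=I$, so $v\ge1$. Recall the Banach lemma: if $\|M-I\|\le m<1$, then $M$ is invertible and $\|M^{-1}\|\le1/(1-m)$.

Suppose that $t=\|x_n\|<r$, and drop the index $n$.

*The first substep.* Since $w-x=\gamma[x,0;F]x$, condition (5) gives $\|w\|\le\delta t$ and $\|w-x\|\le|\gamma|v_0(t)t$. Thus $w\in\Omega$, and $A=[w,x]$ satisfies $\|A-I\|\le a<1$. We have $y=A^{-1}(A-[x,0])x$, so (6) gives $\|y\|\le g_1t$. Hence $\|w-y\|\le(\delta+g_1)t$, and (7), (8) at the triple $(w,x,y)$ give

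$$\|[y,x]-I\|\le a+b,\qquad \|A-[y,w]\|\le c. \tag{10}$$

*The other two substeps.* Both have the form $u^+=u-M^{-1}(I+EA^{-1})[u,0]u$. Whenever $\|u\|<r$ and $\|M-I\|\le m<1$, such a step is defined and, by (5),

$$\|u^+\|\le\Big(1+\frac{1-a+\|E\|}{(1-m)(1-a)}\,v(\|u\|)\Big)\|u\|. \tag{11}$$

The data are as follows. The last two columns come from (4) and (10), and the second row presupposes $\|z\|\le g_2t$.

| $u\mapsto u^+$ | $M$ | $E$ | $m$ | bound on $\lVert E\rVert$ |
|---|---|---|---|---|
| $y\mapsto z$ | $A$ | $(A-[y,x])+(A-[y,w])$ | $a$ | $2a+b+c$ |
| $z\mapsto x_{n+1}$ | $[z,y]$ | $[y,x]-[z,x]$ | $p$ | $a+b+\omega_0(g_2t,t)$ |

In the first row the fraction in (11) is at most $\beta$, because $v\ge1$. So $\|z\|\le g_2t$, and the second row applies. There the fraction is at most $\varphi$, because $g_1\le g_2$. So $\|x_{n+1}\|\le g_3t$.

This proves (9) by induction. Since $g_3$ is nondecreasing, $t_n\le g_3(t_0)^nt_0\to0$.

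*Uniqueness.* Let $u\in\Omega$ satisfy $F(u)=0$ and $\|u\|\le R_1$. Then $[u,0]u=[0,u]u=0$, so (4) gives $\|u\|\le\min\{\omega_0(R_1,0),\omega_0(0,R_1)\}\|u\|$. Hence $u=0$. $\square$

Condition (7) entered only through the first inequality of (10). That inequality holds without it.

**Proposition 2.3.** *Theorem 2.2 remains true if (7) is deleted. The two $\omega_2$-terms in $\beta$ and $\varphi$ may then be replaced by $0$, or by any nonnegative nondecreasing functions of $t$.*

**Proof.** It suffices to show that $\|y\|\le\delta t$, for then (4) gives (10) with $b=0$. This is clear if $g_1\le\delta$, so let $\delta<g_1$. Since $v\ge1$ and $\beta,\varphi\ge1/(1-a)$,

$$1>g_3\ge\Big(1+\frac1{1-a}\Big)^2g_1\ge\frac{4g_1}{1-a}.$$

In particular $\delta<1/4$ and $w\in\Omega_0$.

Put $D=[x,0]-[w,0]$, and write $D=(I+\gamma F'(0))D-\gamma F'(0)D$. The first inequality of (5) at $0$, $x$ and $w$ gives $\|D\|\le\delta\|D\|+2\delta$, so $\|D\|\le3\delta$. With (6) we get

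$$\|A-[w,0]\|\le g_1+3\delta\le4g_1<1-a.$$

A secant step can be taken from either of its two nodes: $A(w-x)=\Gamma F(w)-\Gamma F(x)$ implies $y=A^{-1}(A-[w,0])w$. Hence $\|y\|\le\|w\|\le\delta t$. $\square$

**Remark 2.4.** We compare Theorem 2.2 with the statement printed in [1].

(a) The radius in [1] is $\min\{r_1,r_2,r_3\}$, where $r_i$ is the least positive root of $g_i=1$. The scalar conditions imposed there ensure that these roots exist, that $r_3$ precedes the first root of $p=1$, and that $g_3(0)<1$. Since $p(0)=0$, continuity gives (3).

(b) In [1], conditions (6)–(8) are stated on $\Omega_0$ but applied at $w_n$, which may lie outside $\Omega_0$. We have made this use explicit, and Example 3.1 shows that it cannot simply be omitted. It adds no assumption when $\delta r\le r_0$. If $\delta r>r_0$ and the conditions are known only on $\Omega_0$, Theorem 2.2 applies with radius $r_0/\delta$.

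(c) The displayed definition of $C_n$ in [1] begins with $[z_n,x_n;F]^{-1}$. The proof there inverts $[z_n,y_n;F]$, and $p$ (called $p_1$ there) is the majorant for that operator. We have followed the proof. Our results also hold for the variant with $[z_n,x_n;F]^{-1}$, provided $p$ is replaced by $\omega_0(g_2t,t)$: take $M=[z,x]$ in the table. Example 3.2 shows that the theorem fails for this variant if $p$ is left unchanged.

(d) The $\omega_2$-term of $\beta$ appears in [1] as $\omega_2((\delta+g_1(t)t)t)$, whereas the estimate made there yields $b$. By Proposition 2.3, the theorem holds with either expression.

## 3. Numerical Examples

In both examples $x^*=0$, $F'(0)=I$, and $r$ is the radius of [1]. In both, $g_3(0)<1$, the functions $g_1,g_2,p$ tend to $\infty$ as $t\uparrow r_0$, and $g_3\to\infty$ as $p\uparrow1$. So the scalar conditions of [1] hold.

**Example 3.1** (conditions on $\Omega_0$ alone do not suffice). Let $\Omega=X=\mathbb R$, $\gamma=1$ and

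$$F(x)=x+\tfrac14\max\{x-1,0\}^2,$$

with the usual divided difference. Condition (4) holds with $\omega_0(s,t)=\frac12\max\{s,t\}$. Take $\delta=2$, so that $r_0=1$. Since $F$ is the identity on $\Omega_0=(-1,1)$, conditions (5)–(8) hold there with

$$v_0=v=1,\qquad \omega_1=10^{-3},\qquad \omega_2=\omega_3=0 .$$

At $t=3/4$ we find

$$g_1=0.004,\qquad \beta=28,\qquad g_2=0.116,\qquad p=0.0435,\qquad \varphi<6,\qquad g_3<0.82 .$$

Thus $r>3/4$. But $x_0=3/4$ gives $w_0=3/2$, $A_0=13/12$ and $y_0=x_0/13>0.004\,x_0$. The first bound in (9) fails.

**Example 3.2** (the inverted operator must match $p$). We use the variant of (2) with $[z_n,x_n;F]^{-1}$, but keep $p=\omega_0(g_2t,g_1t)$. Let $\Omega=X=\mathbb R^2$ with the Euclidean norm, $\gamma=0$ and $\delta=1$. Let $\varepsilon>0$ be small and $\kappa=\varepsilon^{9/2}$. All $O$-constants below are independent of $\varepsilon$ and of the point.

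Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Put

$$F(\xi,\eta)=\Big(\xi,\ \eta+\kappa\chi(\xi)\big(1-(1-\varepsilon)\arctan(\eta/\kappa)\big)\Big).$$

Differentiation gives $\|F'(u)-I\|\le1-\varepsilon+O(\kappa)$ and $F(u)-F'(u)u=O(\kappa)$. For $\|u\|\le\frac12$ we have $F(u)=u$ and $F'(u)=I$.

Let $[u,u';F]$ be the mean of $F'$ over the segment from $u'$ to $u$, with two exceptions. The first is that, for $u\ne0$,

$$[u,0;F]=F'(u)+\frac{(F(u)-F'(u)u)\,u^{T}}{\|u\|^2}=F'(u)+O(\kappa).$$

To specify the second, start at $x_0=(1,0)$. Then $A_0=\operatorname{diag}(1,\varepsilon)$ and $y_0=(0,-\kappa/\varepsilon)$. On the vertical axis $F$ is the identity, and each divided difference acts by its lower right entry. For $[y_0,x_0;F]=[y_0,w_0;F]$ this entry is

$$q=1-(1-\varepsilon)\int_0^1\frac{\chi(1-\theta)}{1+\theta^2/\varepsilon^2}\,d\theta=1-O(\varepsilon).$$

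Hence $z_0=(1-3/\varepsilon+2q/\varepsilon^2)y_0=(0,\zeta)$, with $\zeta\sim-2\varepsilon^{3/2}$ as $\varepsilon\to0$. The second exception is

$$[z_0,x_0;F]=\begin{pmatrix}1&0\\ \kappa-(1-\varepsilon)\zeta&\varepsilon\end{pmatrix}.$$

This matrix maps $z_0-x_0$ to $F(z_0)-F(x_0)$, and the choice does not affect $y_0$ or $z_0$.

We now check the hypotheses. For small $\varepsilon$, every divided difference is within $1-\varepsilon/2$ of $I$, and equals $I$ when both points have norm at most $\frac12$. Let $\psi$ be the piecewise linear function through $(0,0)$, $(\frac12,1-\frac\varepsilon2)$, $(1,1-\frac\varepsilon2)$ and $(2,1)$, continued with its last slope. Then (4) holds with $\omega_0(s,t)=\psi(\max\{s,t\})$, and $r_0=2$. Conditions (5)–(8) hold everywhere with

$$v_0=v=\omega_2=\omega_3=2,\qquad \omega_1(s,t)=K\kappa+Ls .$$

Here $K>0$ is independent of $\varepsilon$, and $L\ge2$ is a Lipschitz constant of $F'$. For the exceptional pair $(z_0,x_0)$, condition (6) follows from $\|z_0-x_0\|\ge1$.

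Since $\gamma=0$, the constant $L$ does not enter $g_1$. At $t=1$ we obtain

$$g_1=O(\kappa/\varepsilon),\qquad g_2=O(\kappa/\varepsilon^3),\qquad p=O(\kappa/\varepsilon^3),\qquad g_3=O(\kappa/\varepsilon^4)=O(\varepsilon^{1/2}).$$

So $\|x_0\|<r\le2$ for small $\varepsilon$. However, $x_1=(1-q/\varepsilon^2)z_0$ has norm asymptotic to $2\varepsilon^{-1/2}$, and therefore lies outside $U(0,r)$.
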